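# Optimal sparse preconditioning of CholeskyQR for every sparsity graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** CholeskyQR-type algorithms replace an ill-conditioned matrix $X$ by a better conditioned basis $W=XS$ of its range. For sparse $X$, this basis is usually dense. This work determines how much conditioning can be gained when the preconditioner must stay sparse, for every sparsity graph and up to logarithmic factors. Let $\nu(s)$ be the least number of vertices in a subgraph of treewidth at least $s$. With about $s$ non-zero elements in each row of $S$, the condition number can always be divided by about $\nu(s)/s$. No choice of $S$ does better in the worst case, where the hard examples have logarithmically many unknowns per vertex. The gain is $s^{1/(d-1)}$ on $d$-dimensional grids and at least $s$ on planar graphs. If only the row and column counts of $X$ are bounded, the optimal gain is $\Theta(\log s)$, so that polynomial preconditioning is optimal up to a constant.

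## 1 Introduction

Let $X\in\mathbb R^{m\times n}$ have rank $n$. CholeskyQR computes the Cholesky factor $R$ of $X^\top X$ and returns $Q=XR^{-1}$. It is fast, but it is accurate only for well-conditioned input. Its practical variants therefore have the form of Algorithm 1.

> **Algorithm 1** (preconditioned CholeskyQR)
> 1. Choose a non-singular $S\in\mathbb R^{n\times n}$.
> 2. Form $W=XS$.
> 3. Compute $W=QZ$ by CholeskyQR, applied once or twice. Then $X=Q(ZS^{-1})$.

Usually $S$ is triangular. Otherwise, a QR factorization of the small matrix $ZS^{-1}$ restores the triangular form. We call $\kappa_2(X)/\kappa_2(W)$ the *gain* of $S$. It is the factor by which preconditioning extends the applicability of step 3.

### 1.1 Development of CholeskyQR and of sparse preconditioning

In CholeskyQR2 [3] and Shifted CholeskyQR3 [4], $S$ comes from a Gram matrix. In randomized CholeskyQR [5–8], it comes from a sketch of $X$. Guan and Fan [1, 2] analyze these algorithms for sparse $X$, using the numbers and sizes of the non-zero elements. They ask how sparsity affects applicability, and they observe that a Gaussian sketch can destroy sparsity. All these algorithms generally produce a dense $W$. A recent matrix-free approach computes only the triangular factor [9].

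Two classical mechanisms give a sparse $S$.

The first is elimination. Nested dissection gives an exactly orthonormal basis whose fill is governed by separators [10]. Kelner, Koehler, Meka and Rohatgi [11] construct sparse exact inverse factors on graphs of small treewidth. They also prove a lower bound for the preconditioned Lasso on every graph of large treewidth.

The second is decay. The entries of $(X^\top X)^{-1}$ decay exponentially with graph distance, on the length scale $\kappa_2(X)$ [12]. This underlies sparse approximate inverses [13] and polynomial preconditioners [14].

Etter [15] combines the two mechanisms for selected inversion. Much stronger results hold for special matrices, such as elliptic operators [16] and diagonally dominant matrices [17]. To our knowledge, the optimal tradeoff between fill and conditioning for a given sparsity graph has not been determined.

### 1.2 Considerations and contributions of this work

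We ask which property of a sparsity graph decides the gain that is available at a given amount of fill. Theorem 3.2 answers this question up to logarithmic factors: the gain is the size of the smallest subgraph of treewidth $s$, divided by $s$. Theorem 3.7 gives the exact order, $\log s$, for matrices with bounded row and column counts. The lower bounds hold for every basis of the range of $X$, so they cover every sketch, shift, ordering and dropping rule.

The main analytic tool is Lemma 3.3. It bounds the $j$-th singular value of a block of an inverse in terms of the total length of $j$ disjoint paths. It joins the decay estimate of [12] with the known relation between minors and disjoint paths [18].

Several other ingredients are borrowed. We use flow duality and ball growing [19], in a form with a bound on path length as in [20]. The basis is built in the manner of Alpert's wavelets [21] and of operator-adapted wavelets [16]. The lower bounds use an uncertainty principle from compressed sensing [22] and random routing as in [23].

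### 1.3 Outline and notations

Section 2 states the results that we quote. Section 3 contains the model, the theorems and their proofs. Section 4 gives consequences and comparisons, and Section 5 concludes. The work is theoretical and reports no experiments.

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the 2-norm and the Frobenius norm. The $j$-th largest singular value is $\sigma_j(\cdot)$, taken to be zero beyond the size of the matrix. The number of non-zero elements is $\mathrm{nnze}(\cdot)$, and $\mathbf u$ is the unit roundoff. The submatrix of $A$ with rows $I$ and columns $J$ is $A_{IJ}$, and $\mathbb R^I$ is the space of vectors supported in $I$. A path may consist of a single vertex, and $\mathrm{tw}$ denotes treewidth. Logarithms have base 2. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Some results from the literature

### 2.1 Applicability of CholeskyQR2

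**Lemma 2.1** (CholeskyQR2 [3]). *Let $W\in\mathbb R^{m\times n}$, $mn\mathbf u\le 1/64$ and $n(n+1)\mathbf u\le1/64$. If*
$$\kappa_2(W)\le\kappa_*:=\frac1{8\sqrt{mn\mathbf u+n(n+1)\mathbf u}},$$
*then the factor computed by CholeskyQR2 satisfies $\|Q^\top Q-I\|_F\le6(mn\mathbf u+n(n+1)\mathbf u)$.*

### 2.2 Lemmas on graphs

**Lemma 2.2** (Separators and flows). *Let $F$ be a graph and $s\ge2$ an integer.*

*(i) If $\mathrm{tw}(F)<s$, then for any non-negative vertex weights there are at most $s$ vertices whose removal leaves no component with more than half of the total weight.*

*(ii) If $\mathrm{tw}(F)\ge s$, then there are a vertex set $U$ and a random path in $F$ whose two ends are independent and uniform in $U$, and which contains any given vertex with probability at most $C(\log s)/s$.*

Part (i) is standard [24]. Part (ii) is the uniform concurrent flow of [23, Section 3], scaled to have total weight one.

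**Lemma 2.3** (Expanders [25]). *There is a constant $0<\gamma\le1$ such that, for every even $w\ge4$, some 3-regular graph on $w$ nodes has at least $\gamma k$ edges leaving every set of $k\le w/2$ nodes.*

### 2.3 An uncertainty principle

We call an orthogonal matrix $T$ *$k$-incoherent* if $|y^\top Tx|\le\frac12\|x\|_2\|y\|_2$ whenever $x$ and $y$ each have at most $k$ non-zero elements.

**Lemma 2.4** (Random signs). *Let $N=2^q\ge2$, and let $\Phi$ be the orthogonal Walsh–Hadamard matrix of order $N$. For some diagonal sign matrix $\Delta$, the matrix $T=\Phi\Delta\Phi$ is $k$-incoherent with $k=\lfloor cN/q^4\rfloor$.*

Indeed, for independent uniform signs, the inequality of Rudelson and Vershynin [22] (see also [26, Chapter 12]) gives
$$\mathbb E\max_{|I|\le r}\|(\Phi\Delta\Phi)_{II}\|_2\le Cq^2\sqrt{r/N}.$$
The lemma is the case $r=2k$.

## 3 Analysis of sparse preconditioning for CholeskyQR

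### 3.1 A model of sparsity

**Definition 3.1** (Sparsity graph and gain profile). A graph $G$ *carries $X$ with load $b$* if the columns of $X$ can be placed at the vertices of $G$, at most $b$ at each, so that any two columns with non-zero elements in a common row lie at equal or adjacent vertices. We set
$$\nu_G(s)=\min\{|V(F)|:\ F\subseteq G,\ \mathrm{tw}(F)\ge s\},\qquad g_G(s)=\frac{\nu_G(s)}{s}.$$
Both quantities are infinite if $\mathrm{tw}(G)<s$.

Every matrix is carried with load 1 by its column intersection graph. A larger load corresponds to several unknowns at each node of a mesh. The function $\nu_G$ is essentially the inverse of the separation profile of [27].

### 3.2 Theoretical results

**Theorem 3.2** (The optimal gain on a graph). *Let $G$ be a graph with vertex set $V$, $|V|\ge2$, and let $s\ge2$ be an integer. Put $L=\log|V|$ and $g=g_G(s)$.*

*(a) For every $X$ of full column rank carried by $G$ with load 1, there is a non-singular $S$ with at most $CsL^6$ non-zero elements in each row such that*
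$$\kappa_2(XS)\le2+\frac{CL^4}{g}\,\kappa_2(X).\tag{1}$$

*(b) Let $g<\infty$ and $\kappa\ge2$. There is a matrix $X$ carried by $G$ with load at most $CL$, with at most three non-zero elements in each row and $\kappa_2(X)=\kappa$, such that*
$$\kappa_2(XS)\ge\frac{\kappa_2(X)}{Cg\log^2s}\tag{2}$$
*whenever $S$ is non-singular and either $S$ or $XS$ has at most $s/(C\log^5s)$ non-zero elements in each row.*

If the rows of $X$ have at most $t$ non-zero elements, then in (a) the rows of $W=XS$ have at most $CtsL^6$. Part (a) extends to load $CL$ at the cost of one more factor $L$ in each bound (Remark 1). The two parts therefore match on the same class of matrices.

### 3.3 Lemmas for proving Theorem 3.2

**Lemma 3.3** (Decay of singular values). *Let $A$ be a symmetric matrix of order at most $n$ with spectrum in $[0,1]$, whose non-zero off-diagonal elements lie on edges of $G$. Let $I,J$ be disjoint sets of its indices. Suppose that any $j$ vertex-disjoint paths from $I$ to $J$ contain at least $j\ell$ vertices in total. Then, for $0<\delta\le1$,*
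$$\sigma_j\big([(A+\delta^2)^{-1}]_{IJ}\big)\le5n\,\delta^{-2}e^{-\delta\ell/2}.$$

*Proof.* Let $n'$ be the order of $A$. Take $I'\subseteq I$ and $J'\subseteq J$ of size $j$, and set
$$f(z)=\det[(A-z)^{-1}]_{I'J'}.$$
By Jacobi's identity, $f(z)=\pm p(z)/\det(A-z)$, where $p(z)$ is the minor of $A-z$ obtained by deleting the rows $J'$ and the columns $I'$.

A non-zero term in the expansion of $p$ corresponds to a bijection $\pi$ from the complement of $J'$ to the complement of $I'$, which sends each vertex to itself or to a neighbour. Iterating $\pi$ from the vertices of $I'$ gives $j$ disjoint paths that end in $J'$. The variable $z$ enters only through fixed points of $\pi$, and these lie on none of the paths. Hence $\deg p\le n'-j\ell$, and $f(z)=O(|z|^{-j\ell})$ as $z\to\infty$.

Substitute $z=-(1-\zeta)^2/(4\zeta)$ with $0<|\zeta|<1$. For $\lambda=(1-\cos\phi)/2\in[0,1]$ we have
$$|\lambda-z|=\frac{|\zeta-e^{i\phi}|\,|\zeta-e^{-i\phi}|}{4|\zeta|}\ge\frac{(1-|\zeta|)^2}{4|\zeta|}.$$
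Thus $f$ is an analytic function of $\zeta$ in the unit disc, with a zero of order at least $j\ell$ at the origin.

Define $\alpha$ by $\sinh\alpha=\delta$, so that $\alpha\ge\delta/2$. On the circle $|\zeta|=e^{-\alpha}$, the last lower bound equals $(\sqrt{1+\delta^2}-1)/2\ge\delta^2/5$. Hence $|f|\le(5/\delta^2)^j$ on this circle. The point $z=-\delta^2$ corresponds to $\zeta=e^{-2\alpha}$, and the Schwarz lemma gives
$$|f(-\delta^2)|\le(5\delta^{-2}e^{-\alpha\ell})^j.$$
Finally, $\sigma_j^{2j}$ is at most the sum of the squares of all minors of order $j$, and there are at most $n^{2j}$ of them. ∎

For the next two lemmas we assume $g<\infty$ and use the following settings. Let $\gamma$ be as in Lemma 2.3, and let $w$ be the least even integer with $w\ge64sL/\gamma$. Put
$$\beta=\frac\gamma{12},\qquad\theta=1-\frac\beta{16},\qquad D=\Big\lceil\frac L{\log(1/\theta)}\Big\rceil,\qquad\rho=\frac\beta{64DL},$$
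$$h=\frac{\nu_G(s)}{3w},\qquad j=\Big\lceil\frac{2w}\rho\Big\rceil,\qquad\ell=\frac{h\rho}2.$$
Then
$$D\le CL,\qquad w\le j\le CsL^3,\qquad cg/L^3\le\ell\le|V|.\tag{3}$$

**Lemma 3.4** (Stretching a vertex set). *Let $U\subseteq V$ and $|U|\ge w$. There are weights $a_v\ge0$ with $\sum_{v\in V}a_v\le w$ and the following property. Put $\lambda_v=a_v+1/h$, give each edge $vv'$ the length $(\lambda_v+\lambda_{v'})/2$, and let $d$ be the shortest-path distance. Then*
$$\frac1{|U|^2}\sum_{u,u'\in U}\min(1,d(u,u'))\ge\frac\beta4.\tag{4}$$

*Proof.* Introduce a variable $x_P\ge0$ for every oriented path $P$ with both ends in $U$ and at most $h$ vertices. Maximize $\sum_Px_P$ subject to
$$\sum_{P\text{ from }u\text{ to }u'}x_P\le\frac1{|U|^2}\quad(u,u'\in U),\qquad\sum_{P\ni v}x_P\le\frac1w\quad(v\in V).$$
We first show that the optimum is at most $1-\beta$. Suppose that it is larger. In particular, $h\ge1$.

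Place the $w$ nodes of the expander of Lemma 2.3 independently and uniformly in $U$, and orient its edges arbitrarily. For each edge whose ends are placed at $u,u'$, choose a path $P$ from $u$ to $u'$ with probability $|U|^2x_P$. With the remaining probability the edge *fails*. These choices are independent given the placement.

Each edge fails with probability less than $\beta$. By Markov's inequality, fewer than $3\beta w=\gamma w/4$ edges fail with probability greater than $1/2$.

Split the edges into four matchings. The paths of one matching are independent, and each contains a given vertex with probability at most $1/w$. So $k$ of them contain that vertex with probability at most $\binom{w/2}kw^{-k}\le2^{-k}$. Take $k=\lceil L\rceil+3$. With probability at least $1/2$, every vertex lies on at most $16L$ paths. Fix an outcome with both properties.

Let $F$ consist of the chosen paths and the places of the nodes. It has at most $w+3wh/2<\nu_G(s)$ vertices, so $\mathrm{tw}(F)<s$. By Lemma 2.2(i), we can remove at most $s$ vertices of $F$ so that no component hosts more than $w/2$ nodes.

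Delete from the expander the failed edges and the edges whose paths meet a removed vertex. Fewer than $\gamma w/4+16Ls\le\gamma w/2$ edges are deleted. Nodes placed at removed vertices become isolated, so every remaining component has at most $w/2$ nodes. Summing the expansion inequality over these components shows that at least $\gamma w/2$ edges were deleted. This is a contradiction.

By linear programming duality, there are $y_{uu'}\ge0$ and $a_v\ge0$ with
$$\frac1{|U|^2}\sum_{u,u'}y_{uu'}+\frac1w\sum_va_v\le1-\beta,$$
such that $y_{uu'}+\sum_{v\in P}a_v\ge1$ for every path $P$ from $u$ to $u'$ with at most $h$ vertices. A longer path has $\sum_{v\in P}\lambda_v>1$. Hence $d(u,u')\ge(1-y_{uu'})/2$ for $u\ne u'$. The left side of (4) is therefore at least $\beta/2-1/(2|U|)\ge\beta/4$. ∎

**Lemma 3.5** (Splitting a vertex set). *Let $U\subseteq V$ and $|U|\ge w$. There are a partition $V=V_1\cup V_2$ and sets $U_i\subseteq U\cap V_i$ such that:*

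*(i) $|U_1|,|U_2|\le\theta|U|$ and $|U\setminus(U_1\cup U_2)|\le|U|/(2D)$;*

*(ii) any $j$ vertex-disjoint paths from $V_2$ to $U_1$ contain at least $j\ell$ vertices in total, and the same holds for $V_1$ and $U_2$.*

*Proof.* We use the distance of Lemma 3.4 and repeat the following step until $U$ is exhausted. Choose a remaining point as a centre. Take the least integer $k\ge0$ such that the closed ball of radius $2\rho(k+1)$ contains at most $1+1/(2D)$ times as many remaining points as the closed ball of radius $2\rho k$. The remaining points in the smaller ball form a cluster. The other remaining points in the larger ball are discarded, and both groups are removed.

At most $|U|/(2D)$ points are discarded, and different clusters are more than $2\rho$ apart. Since $(1+1/(2D))^k\le|V|$, we have $k\le2DL$. Every cluster thus has diameter at most $8\rho DL=\beta/8$. If a cluster contains a fraction $p$ of $U$, then (4) gives $\beta/4\le\beta/8+1-p^2$. Hence $p\le\theta$.

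If some cluster has at least $|U|/3$ points, take it as $U_1$. Otherwise, add clusters to $U_1$ until it has at least $|U|/3$ points or none is left. The other clusters form $U_2$. Since $\theta\ge2/3$, this proves (i).

Let $V_1=\{v:d(v,U_1)\le\rho\}$ and $V_2=V\setminus V_1$. Each path in (ii) has length greater than $\rho$. If $j$ disjoint paths of this kind contain $M$ vertices, then
$$j\rho\le\sum_{v\text{ on the paths}}\lambda_v\le w+\frac Mh.$$
Therefore $M\ge h(j\rho-w)\ge j\ell$. ∎

The last lemma provides the hard matrices. An *orthogonal circuit* starts from $N$ input unknowns and applies a non-empty sequence of gates. A gate consumes one or two current unknowns. It replaces them by the same number of new unknowns, which are an orthogonal transformation of the consumed ones. In particular, a gate may copy an unknown. The $N$ unknowns that are current at a given moment form a *stage*.

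Let $n$ be the total number of unknowns. Write the equations of the gates as $Hz=0$, with one row for each new unknown and coefficient 1 on that unknown. Set
$$X=\begin{pmatrix}H\\\epsilon I_n\end{pmatrix}.\tag{5}$$
This matrix has at most three non-zero elements in each row and four in each column.

Since $H$ is a difference of two matrices with orthonormal rows, $\|H\|_2\le2$. Since $H$ has a kernel, $\sigma_n(X)=\epsilon$. Given $\kappa\ge2$, we take $\epsilon=\|H\|_2/\sqrt{\kappa^2-1}$. Then $\kappa_2(X)=\kappa$ and $\epsilon\le3/\kappa$.

**Lemma 3.6** (Bases for a circuit). *Suppose that the orthogonal map $T$ from some stage to a later stage is $k$-incoherent. Let $S$ be non-singular, and let $S_0,S_1$ be its rows belonging to these stages. If $\mathrm{nnze}(S_0)+\mathrm{nnze}(S_1)\le Nk/2$, then*
$$\kappa_2(XS)\ge\frac N{14n}\,\kappa_2(X).$$

*Proof.* Scale $S$ so that $\|XS\|_2=1$, and put $\mu=\sigma_n(XS)$.

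For any $z\in\mathbb R^n$, let $z_0,z_1$ be its values at the two stages. The residual of each gate equation between the stages reaches the later stage through an orthogonal map. Hence $z_1-Tz_0=EHz$, where every column of $E$ is a unit vector or zero. It follows that
$$\|S_1-TS_0\|_F^2\le\|E\|_F^2\,\|HS\|_2^2\le n.\tag{6}$$

The solutions of $Hz=0$ are $z=Kz_0$, where every row of $K\in\mathbb R^{n\times N}$ is a unit vector. In the positive semidefinite order,
$$SS^\top\succeq\mu^2(X^\top X)^{-1}\succeq\frac{\mu^2}{\epsilon^2}K(K^\top K)^{-1}K^\top.$$
The rows of $K$ at the earlier stage form the identity, so $S_0S_0^\top\succeq(\mu/\epsilon)^2(K^\top K)^{-1}$. Since $K^\top K$ has trace $n$, at least $3N/4$ of its eigenvalues are at most $4n/N$. Thus at least $3N/4$ squared singular values of $S_0$ are at least $\mu^2N/(4n\epsilon^2)$.

At most $N/2$ columns have more than $k$ non-zero elements in $S_0$ and $S_1$ together. Delete these columns to obtain $S_0',S_1'$. By interlacing,
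$$\|S_0'\|_F^2\ge\frac N4\cdot\frac{\mu^2N}{4n\epsilon^2}.\tag{7}$$
For corresponding columns $x$ of $S_0'$ and $y$ of $S_1'$, incoherence gives
$$\|y-Tx\|_2^2\ge\|y\|_2^2-\|x\|_2\|y\|_2+\|x\|_2^2\ge\tfrac34\|x\|_2^2.$$
With (6), this yields $\|S_0'\|_F^2\le4n/3$. Comparing with (7), we get
$$\mu\le\frac{8\epsilon n}{\sqrt3\,N}\le\frac{14n}{\kappa N}.\qquad∎$$

### 3.4 Proof of Theorem 3.2

#### 3.4.1 The upper bound

Deleting the vertices that carry no column does not decrease $g$ or increase $L$, and the case of one column is trivial. We therefore identify $V$ with the $n$ columns of $X$. We also scale so that $\|X\|_2=1$.

Suppose first that $g=\infty$. Apply Lemma 2.2(i) recursively, and order each separator after the pieces that it separates. Let $R$ be the Cholesky factor of $X^\top X$ in this order, and take $S=R^{-1}$. The column of $S$ belonging to a separator vertex is supported in the piece that this separator splits. Every vertex lies in at most $L+1$ pieces. So each row of $S$ has at most $s(L+1)$ non-zero elements, and $\kappa_2(XS)=1$.

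Now let $g<\infty$. Put
$$\delta=\frac{C_1L}\ell,\qquad\eta=5n\,\delta^{-2}e^{-\delta\ell/2}.$$
By (3), $1/n\le\delta\le CL^4/g$. For a large enough absolute constant $C_1$, we also have
$$nD\eta\le1/20.\tag{8}$$
If $\delta>1$, then $S=I$ satisfies (1). We assume $\delta\le1$ and set $B=X^\top X+\delta^2I$, so that $\|B\|_2\le2$. We shall build a sparse basis that is nearly orthonormal for $B$.

*Step 1: trees and levels.* Given $U\subseteq V$, we build a binary tree whose nodes $\tau$ hold sets $U_\tau\subseteq V_\tau$. The root holds $U$ and $V$. A node with $|U_\tau|\le j$ is a leaf. At any other node we apply Lemma 3.5 to $U_\tau$, in the whole graph $G$. The children receive $U_i$ and $V_\tau\cap V_i$ for $i=1,2$.

The tree has depth at most $D$. At most $|U|/(2D)$ points are discarded at each depth, so the set $U'$ of all discarded points has $|U'|\le|U|/2$.

Start from $U^0=V$ and put $U^{i+1}=(U^i)'$. After at most $L+1$ levels the set is empty. In the tree of level $i$, replace every $U_\tau$ by $U_\tau\setminus U^{i+1}$. The children of a node now partition both of its sets, and the root holds $U^i\setminus U^{i+1}$.

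*Step 2: compression at one level.* Fix a level $i$. Let $\Sigma$ be the inverse of the principal submatrix of $B$ on $V\setminus U^{i+1}$, extended by zeros to order $n$.

Let $\tau$ be a node with sibling $\bar\tau$. By Lemmas 3.5(ii) and 3.3, the block of $\Sigma$ with rows $V_{\bar\tau}$ and columns $U_\tau$ is within $\eta$ of a matrix of rank less than $j$. These blocks are pairwise disjoint. Replace each of them by its approximation, and call the result $\widetilde\Sigma$. Blocks of the same depth share no row or column, so
$$\|\widetilde\Sigma-\Sigma\|_2\le D\eta.\tag{9}$$

*Step 3: a basis at one level.* Define
$$\mathcal Y_\tau=\{y\in\mathbb R^{U_\tau}:\ \widetilde\Sigma y\in\mathbb R^{V_\tau}\}.$$
The complement of $V_\tau$ is the union of the sets $V_{\bar\omega}$, where $\omega$ runs over the non-root nodes on the path from the root to $\tau$. For each such $\omega$ we have $U_\tau\subseteq U_\omega$. Hence $\mathcal Y_\tau$ has codimension at most $jD$ in $\mathbb R^{U_\tau}$. At the root it is the whole space.

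We use the inner product $y^\top\Sigma y'$. At a leaf, put $\mathcal Z_\tau=\mathcal Y_\tau$. At a node with children $\tau_1,\tau_2$, let $\mathcal Z_\tau$ be the orthogonal complement of $\mathcal Y_{\tau_1}\oplus\mathcal Y_{\tau_2}$ in $\mathcal Y_\tau$. Then
$$\dim\mathcal Z_\tau\le2jD,\qquad\sum_\tau\dim\mathcal Z_\tau=|U^i\setminus U^{i+1}|.$$

Choose an orthonormal basis of each $\mathcal Z_\tau$. Since $\|B\|_2\le2$, every chosen vector has $\|y\|_2^2\le2$. Let $y,y'$ be chosen at different nodes $\tau,\tau'$. If one node is an ancestor of the other, then $y^\top\Sigma y'=0$ by construction. Otherwise $V_\tau$ and $V_{\tau'}$ are disjoint, so $y^\top\widetilde\Sigma y'=0$. In both cases, (9) gives
$$|y^\top\Sigma y'|\le2D\eta.\tag{10}$$

*Step 4: sparsity.* Let the columns of $S$ be the vectors $\widetilde\Sigma y$, for all chosen $y$ at all levels. There are exactly $n$ of them. A column from the node $\tau$ is supported in $V_\tau$, and a vertex lies in at most $D+1$ of these sets at each level. By (3), the number of non-zero elements in a row of $S$ is at most
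$$(L+1)(D+1)\cdot2jD\le CsL^6.$$

*Step 5: conditioning.* Let $\widehat S$ have the corresponding columns $\Sigma y$. Such a column of level $i$ vanishes on $U^{i+1}$, and its product with $B$ is supported in $U^i$. Columns of different levels are therefore $B$-orthogonal. Within one level, $\Sigma B\Sigma=\Sigma$. Thus (8)–(10) give
$$\|\widehat S^\top B\widehat S-I\|_2\le2nD\eta\le0.1,\qquad\|B^{1/2}(S-\widehat S)\|_2\le2\sqrt n\,D\eta\le0.1.$$
All singular values of $B^{1/2}S$ consequently lie in $[0.84,1.15]$. For every $x$,
$$\|Xx\|_2\le\|B^{1/2}x\|_2\le\sqrt{1+\delta^2\kappa_2(X)^2}\,\|Xx\|_2.\tag{11}$$
Hence $\kappa_2(XS)\le2(1+\delta\kappa_2(X))$, which proves (1).

#### 3.4.2 The lower bound

We may assume that $s$ is large. For bounded $s$ and large $C$, the sparsity condition allows no non-zero element and the claim is empty.

The fast Walsh–Hadamard transform gives an orthogonal circuit with $(2q+2)N$ unknowns for the matrix $T$ of Lemma 2.4. Take the largest $N=2^q$ with $(2q+2)N\le s$. Then $N\ge cs/\log s$, and $T$ is $k$-incoherent with $k\ge cs/\log^5s$.

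Let $F\subseteq G$ have $gs$ vertices and treewidth at least $s$. Take the set $U$ and the random path of Lemma 2.2(ii). Place the inputs and the gates of the circuit independently and uniformly in $U$, and place every unknown where it is created.

For each unknown that a gate consumes, draw a path from the place of the unknown to the place of the gate. We draw it from the random path conditioned on these ends, independently for different unknowns. At each vertex of the path after the first, we insert a copy of the unknown. The enlarged circuit still computes $T$, and its matrix (5) is carried by $G$.

There are at most $s$ paths, and each contains a given vertex with probability at most $C(\log s)/s$. Their expected total number of vertices is thus at most $Cgs\log s$. By Markov's inequality, $n\le Cgs\log s$ with probability at least $2/3$.

The connections of the original circuit form a loopless multigraph of degree at most four, so they split into seven matchings. The paths of one matching are independent, and the expected number through a vertex is at most $C\log s\le CL$. By Chernoff's inequality and a union bound, every vertex lies on at most $CL$ paths with probability at least $2/3$. Every input and every gate is an end of a path, so the load is then at most $CL$.

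Fix an outcome with both properties. It satisfies $n/N\le Cg\log^2s$. If each row of $S$ has at most $k/4$ non-zero elements, then Lemma 3.6, applied to the first and last stages, gives (2). Since $\epsilon S$ is a block of rows of $XS$, the same holds if each row of $XS$ has at most $k/4$ non-zero elements. ∎

**Remark 1.** Suppose that $G$ carries $X$ with load $b$. Replace each vertex by a clique of size $b$ and each edge by a complete bipartite graph. The resulting graph $G'$ carries $X$ with load 1. A subgraph of $G'$ with fewer than $\nu_G(s)$ vertices projects to a subgraph of $G$ of treewidth less than $s$, so its own treewidth is less than $bs$. Hence $g_{G'}(bs)\ge g_G(s)/b$. For $b\le CL$, part (a) therefore holds with $L^7$ and $L^5$ in place of $L^6$ and $L^4$.

### 3.5 Matrices with bounded row and column counts

If only the counts of non-zero elements are prescribed, the bounds match up to a constant factor.

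**Theorem 3.7** (Optimality of polynomial preconditioning). *Let $s\ge2$.*

*(a) Let $X$ have full column rank and at most $t$ non-zero elements in each row and column, where $2\le t\le s$. There is a polynomial $p$ such that $W=Xp(X^\top X)$ has at most $s$ non-zero elements in each row and*
$$\kappa_2(W)\le\max\Big(5,\ \frac{25\log t}{\log s}\,\kappa_2(X)\Big).$$

*(b) There is an integer $n_0\le Cs\log^5s$ with the following property. For every multiple $n$ of $n_0$ and every $\kappa\ge2$, some $X$ with $n$ columns, at most three non-zero elements in each row, at most four in each column and $\kappa_2(X)=\kappa$ satisfies*
$$\kappa_2(W)\ge\frac{\kappa_2(X)}{C\log s}$$
*for every basis $W$ of its range with $\mathrm{nnze}(W)\le sn$.*

*Proof.* (a) Scale so that $\|X\|_2=1$. Let $k$ be the largest odd integer with $t^{2k-1}\le s$. Then $5k\ge2k+3>\log s/\log t$. With the Chebyshev polynomial $T_k$, define
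$$P(x)=\int_0^x\frac{T_k(y)^2}{ky^2}\,dy=x\,p(x^2).$$
The polynomial $p$ has degree $k-1$, so the rows of $W$ have at most $t^{2k-1}$ non-zero elements.

On $[0,1]$ we have $|T_k(y)|=|\sin(k\arcsin y)|\le\min(1,ky)$. For $y\le1/k$ we also have $|T_k(y)|\ge2ky/\pi$. Hence
$$\frac4{\pi^2}\min(1,kx)\le P(x)\le2\qquad(0\le x\le1).$$
The singular values of $W$ are the numbers $P(\sigma_i(X))$, so $\kappa_2(W)\le5\max(1,\kappa_2(X)/k)$.

(b) Take the least $N=2^q\ge2$ for which Lemma 2.4 gives $k\ge12s$. Then $N\le Cs\log^4s$ and $q\le C\log s$. Add $q$ layers of copies before the circuit for $T$ and $q$ layers after it. This gives $n_0=(4q+2)N$ unknowns.

Run $n/n_0$ such circuits side by side, and let $N'=n/(4q+2)$ be the total number of inputs. The resulting block diagonal map is still $k$-incoherent, by the Cauchy–Schwarz inequality. Let $X$ be the matrix (5), and write $W=XS$. Then $\mathrm{nnze}(S)\le sn$.

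The added layers form $q$ disjoint pairs, each with one layer before the circuit and one after it. The rows of $S$ belonging to some pair contain at most $sn/q\le6sN'\le N'k/2$ non-zero elements. Lemma 3.6 gives $\kappa_2(W)\ge\kappa/(14(4q+2))$. ∎

Taking $n=n_0$ shows that even a basis with $cn^2/\log^5n$ non-zero elements may gain only a factor $O(\log n)$.

## 4 Some extensions, discussions and comparisons

### 4.1 Comparison between different sparsity graphs

Suppose that every $k$-vertex subgraph of $G$ has treewidth $O(k^\sigma)$, where $0<\sigma<1$. Then $g_G(s)=\Omega(s^{(1-\sigma)/\sigma})$. This holds with $\sigma=1/2$ for planar graphs and for graphs excluding a fixed minor [28]. It holds with $\sigma=1-1/d$ for cubic grids of fixed dimension $d\ge2$ [29]. Subcubes show that for these grids $g_G(s)=\Theta(s^{1/(d-1)})$ whenever it is finite.

Table 1 lists the resulting fill. Its middle column is the better of nested dissection and of polynomial preconditioning, each used alone.

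**Table 1.** Non-zero elements per row of $S$ that suffice for $\kappa_2(XS)\le5$, up to powers of $\log n$. Here $\kappa=\kappa_2(X)$. Optimality is meant in the sense of Theorems 3.2 and 3.7.

| Sparsity graph | Elimination or polynomials | This work |
|---|---|---|
| $d$-dimensional grid | $\min(\kappa^d,\ n^{1-1/d})$ | $\min(\kappa^{d-1},\ n^{1-1/d})$, optimal |
| Planar, or fixed excluded minor | $n^{1/2}$ | $\min(\kappa,\ n^{1/2})$ |
| Subgraphs of treewidth $O(k^\sigma)$ | $n^\sigma$ | $\min(\kappa^{\sigma/(1-\sigma)},\ n^\sigma)$ |
| Bounded degree | $\min(e^{O(\kappa)},\ n)$ | $\min(e^{\Theta(\kappa)},\ n)$, optimal |

Letting $\kappa\to\infty$ in Theorem 3.2(b) gives a further consequence. For matrices of logarithmic load, a bound on $\kappa_2(W)$ that is independent of $\kappa_2(X)$ requires fill of the order of $\mathrm{tw}(G)$, up to logarithmic factors. Nested dissection reaches this fill with an exactly orthonormal basis. In this regime, accepting a merely well-conditioned basis saves only logarithmic factors.

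### 4.2 The applicability of CholeskyQR-type algorithms

Assume the dimension conditions of Lemma 2.1 and $\kappa_*\ge4$. By (1), the sparse basis $W$ satisfies the hypothesis of that lemma whenever
$$\kappa_2(X)\le c\,\kappa_*\,g_G(s)/L^4.$$
By (2), once $\kappa_2(X)>C\kappa_*\,g_G(s)\log^2s$, there are matrices for which no basis with $s/(C\log^5s)$ non-zero elements per row satisfies it. Thus $g_G(s)$ is the factor by which sparse preconditioning extends this guarantee for CholeskyQR2.

Forming $W$ in floating-point arithmetic requires only a condition of order $\mathbf u^{-1}$ on $\kappa_2(X)$. Step 5 and (11) give $\|X\|_2\|S\|_2\le2\kappa_2(X)\sigma_n(W)$, and this also holds in the cases $S=I$ and $S=R^{-1}$. If the rows of $X$ have at most $t$ non-zero elements, the standard bound for a matrix product yields
$$\|fl(XS)-XS\|_2\le\frac{2nt\mathbf u}{1-t\mathbf u}\,\kappa_2(X)\,\sigma_n(W).$$

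### 4.3 Comparison between different models of sparsity

The model of [1] records the number $v$ of dense columns, the column counts and the largest elements. These data control rounding errors, but they do not determine the gain.

A bidiagonal matrix and the matrix of Theorem 3.7(b) both have no dense column and at most four non-zero elements in each column. The first has an orthonormal basis with $O(\log n)$ non-zero elements per row, whatever its condition number. For the second, an almost dense basis can gain only a logarithmic factor.

A few dense columns have little effect on the gain. Adding $v$ columns raises the treewidth of each subgraph by at most $v$. The enlarged graph $G'$ therefore satisfies $\nu_{G'}(s+v)\ge\nu_G(s)$.

## 5 Conclusions

Up to logarithmic factors, the gain of sparse preconditioning on a graph $G$ is $\nu_G(s)/s$. For bounded row and column counts it is $\Theta(\log s)$, and polynomials attain it.

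Several questions remain open. The powers of the logarithm in Theorem 3.2 are not optimized, and we do not know whether its lower bound holds with load 1 on every graph. The preconditioner of part (a) is not triangular. It is constructed in exact arithmetic, and we give no fast algorithm for computing it.
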